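\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\NT}{\mathrm{NT}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Vrot}{V_{\mathrm{rot}}}
\newcommand{\mpre}{\mathit{mp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{When Is Eventual Invariance of a Linear Loop Definable in Linear Arithmetic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Definability of Eventual Invariance}
\institute{}
\maketitle

\begin{abstract}
Zhu and Kincaid showed that if a matrix has integer eigenvalues, then for every guard in linear integer arithmetic (LIA), the integer states whose orbits eventually stay in the guard form an LIA-definable set. We determine all rational matrices with this property. The criterion is a decidable condition on the spectrum, and it admits many systems whose behavior is not ultimately periodic. We also determine all matrices for which these sets can be defined, for every LIA guard, by congruences and linear inequalities with real coefficients. In both cases the formulas are computable. Among the integer matrices of a fixed dimension $n\ge2$, those with integer eigenvalues have density zero, the first class has positive density, and the second has density one. As an application, we obtain a monotone conditional termination analysis for general loops that outputs formulas with algebraic coefficients and is strictly more precise than that of Zhu and Kincaid.
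\end{abstract}

\section{Introduction}

A linear loop over the integers is a program
\[ \textbf{while } (G(x)) \textbf{ do } x := Ax \tag{$\dagger$} \]
in which $A$ is a rational matrix and $G$ is a formula of linear integer arithmetic (LIA). Write $\Ev(G,A)$ for the set of integer states $x$ such that $G(A^kx)$ holds for all large $k$. The loop terminates on all inputs exactly when $\Ev(G,A)$ is empty, and it terminates on every input outside $\Ev(G,A)$.

Zhu and Kincaid \cite{ZK} proved that $\Ev(G,A)$ has a computable LIA definition when the eigenvalues of $A$ are integers, and built a termination analysis for general programs on this theorem. They note that it extends to eigenvalues that have a rational power. Their proof relies on the truth value of $G$ being ultimately periodic along each orbit. This paper finds the exact class of matrices for which the conclusion holds for all guards. Periodicity turns out to be unnecessary, and what matters is how the largest roots of the irreducible factors of the characteristic polynomial are related.

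\begin{example}\label{ex:intro}
Consider the loop
\[ \textbf{while } (w\le |x|\le z) \textbf{ do } (x,y,z,w):=(x-2y,\ 2x+y,\ 3z,\ 2w). \]
Each iteration multiplies $x+iy$ by $1+2i$, which stretches by $\sqrt5$ and rotates by an irrational multiple of $\pi$. If $(x,y)\ne(0,0)$, the sign of $x$ is therefore not ultimately periodic. However, by Baker's theorem, $|x|$ is within a polynomial factor of $5^{k/2}$ after $k$ steps, for large $k$. Since $2<\sqrt5<3$, the guard is eventually invariant exactly when
\[ \big((x\ne0\lor y\ne0)\land z>0\big)\ \lor\ \big(x=y=0\land w\le0\le z\big). \]
Now change the update to $(3x-4y,\ 4x+3y,\ 5z,\ 2w)$, so that $x+iy$ and $z$ grow at the same rate. For $(x,y)\neq(0,0)$ the condition becomes $\sqrt{x^2+y^2}\le z$, which is not linear.
\end{example}

A tie in growth rates, as in this example, is one of exactly three obstacles to a linear description. The others are a repeated rotation and an integer relation between rotation angles. We call a matrix \emph{separated} if none of them occurs; Section~\ref{sec:prelim} gives the definition. Section~\ref{sec:suff} states the classification (Theorem~\ref{thm:main}) and constructs the formulas. It follows that termination of $(\dagger)$ is decidable for separated matrices and arbitrary LIA guards. Section~\ref{sec:nec} proves the converse, by exhibiting a guard with no linear description for every other matrix. Section~\ref{sec:cta} applies the theorem to general loops, and Section~\ref{sec:density} measures the size of the classes involved. One routine proof is deferred to the appendix.

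\section{Preliminaries}\label{sec:prelim}

All variables in formulas range over $\Z$. We identify a formula in $n$ variables with the subset of $\Z^n$ that it defines, so a non-integer vector satisfies no formula. For $A\in\Q^{n\times n}$ put
\[ \Ev(G,A)=\{x\in\Z^n : A^kx\in G\text{ for all but finitely many }k\}. \]
Following \cite{ZK}, a \textbf{characteristic sequence} for $(G,A)$ is a periodic sequence of formulas $H_0,H_1,\dots$ such that for each $x\in\Z^n$ and all large $k$, we have $A^kx\in G$ iff $x\in H_k$. If there is one, then $\Ev(G,A)=\bigcap_kH_k$.

For a field $\F\subseteq\R$, an \textbf{$\F$-linear} formula is a Boolean combination of congruences (with integer coefficients) and inequalities $c\cdot x+d\ge0$ with coefficients in $\F$. By quantifier elimination \cite{Cooper}, every LIA formula is effectively equivalent to a $\Q$-linear one. We write $\Alg$ for the field of real algebraic numbers. Satisfiability of $\Alg$-linear formulas is decidable. Indeed, splitting into disjuncts and residue classes reduces it to the existence of an integer point in a convex semi-algebraic set, which is decidable \cite{KP}.

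``Conjugate'' means Galois conjugate over $\Q$ unless we say ``complex conjugate''. We view left eigenvectors as linear forms. If a form $\varphi$ has coefficients in a number field $K$ and $\sigma:K\to\C$ is an embedding, then $\varphi^\sigma$ is obtained by applying $\sigma$ to the coefficients. The form $\Tr\,\varphi=\sum_\sigma\varphi^\sigma$ has rational coefficients. We use three classical facts.
\begin{description}
\item[(F1)] (Baker; see \cite{BW}.) If $\alpha,\beta$ are algebraic numbers of modulus $1$ and $\alpha$ is not a root of unity, then there is $c$ such that $|\beta\alpha^k-1|\ge k^{-c}$ for all large $k$.
\item[(F2)] (Kronecker.) If $\zeta_1,\dots,\zeta_s$ have modulus $1$ and are multiplicatively independent, then $(\zeta_1^k,\dots,\zeta_s^k)$ visits each non-empty open subset of the torus infinitely often as $k$ runs through any infinite arithmetic progression.
\item[(F3)] (Kronecker.) A non-zero algebraic integer whose conjugates all have modulus at most $1$ is a root of unity.
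\end{description}

\subsection{The leading spectrum}

Write $\Q^n=V_0\oplus V_1\oplus V_2$ by grouping the primary components of $A$ according to whether their eigenvalues are zero, non-zero algebraic integers, or not algebraic integers. Only $V_1$ matters for our question.

\begin{lemma}\label{lem:int}
\begin{enumerate}
\item[(a)] If $x\in\Q^n$ and $A^kx\in\Z^n$ for infinitely many $k$, then $x\in V_0\oplus V_1$.
\item[(b)] One can compute a non-singular integer matrix $A_1$ representing $A|_{V_1}$ such that the following holds for $\F\in\{\Q,\Alg,\R\}$. The set $\Ev(G,A)$ is $\F$-linear for all LIA formulas $G$ iff the same is true of $A_1$, and likewise for the existence of $\F$-linear characteristic sequences. The translation of formulas is effective.
\end{enumerate}
\end{lemma}

The proof is in the appendix. Next we remove roots of unity. A non-singular integer matrix is \textbf{aperiodic} if, in the multiplicative group generated by its eigenvalues, every element with argument in $\Q\pi$ is a positive real. Let $w$ be the number of roots of unity in the splitting field of $A_1$. Then $A_1^{2w}$ is aperiodic. Indeed, if $\nu\neq0$ lies in this field and $\arg\nu^{2w}\in\Q\pi$, then $\nu/\bar\nu$ is a root of unity in the field, so $\nu^w$ is real and $\nu^{2w}>0$.

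Let $B$ be aperiodic. Its real eigenvalues are positive, no positive power of a non-real eigenvalue is real, and distinct eigenvalues have distinct $q$th powers for each $q\ge1$. Hence $B^q$ is aperiodic too, and $\lambda\mapsto\lambda^q$ is a bijection between the two spectra. It preserves multiplicity, conjugacy, the order of moduli, and whether an eigenvalue is real or rational.

\begin{definition}
An eigenvalue is \textbf{leading} if none of its conjugates has larger modulus. Fix an aperiodic power $B$ of $A_1$. The \textbf{leading spectrum} $\Lambda(A)$ is the set of leading eigenvalues $\lambda$ of $B$ with $\Im\lambda\ge0$. The matrix $A$ is \textbf{separated} if
\begin{description}
\item[(S1)] the elements of $\Lambda(A)$ have pairwise distinct moduli;
\item[(S2)] each non-real element of $\Lambda(A)$ has algebraic multiplicity one in $B$; and
\item[(S3)] the numbers $\lambda/|\lambda|$, for non-real $\lambda\in\Lambda(A)$, are multiplicatively independent.
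\end{description}
\end{definition}

By the preceding paragraph, none of the conditions that we place on $\Lambda(A)$ depends on the choice of $B$. They are decidable, because the multiplicative relations among given algebraic numbers can be computed \cite{Masser} (see \cite[Sect.~3]{OSW}). Note that $\Lambda(A)\subseteq\R$ implies that $A$ is separated. Note also that, by (F3) and aperiodicity, every element of $\Lambda(A)$ other than $1$ has modulus greater than $1$.

\section{Asymptotic analysis of separated systems}\label{sec:suff}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A\in\Q^{n\times n}$, and let $G$ range over LIA formulas in $n$ variables.
\begin{enumerate}
\item $\Ev(G,A)$ is LIA-definable for every $G$ if and only if $A$ is separated and the real elements of $\Lambda(A)$ are integers.
\item $\Ev(G,A)$ is $\R$-linear for every $G$ if and only if $A$ is separated.
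\item $(G,A)$ has an LIA characteristic sequence for every $G$ if and only if $\Lambda(A)\subseteq\Z$.
\item $(G,A)$ has an $\R$-linear characteristic sequence for every $G$ if and only if $\Lambda(A)\subseteq\R$.
\end{enumerate}
Whenever the condition on $A$ holds, the formulas can be computed from $G$ and $A$, and in parts 2 and 4 they can be taken $\Alg$-linear.
\end{theorem}

The theorem of \cite[Sect.~4]{ZK}, together with the extension to eigenvalues with a rational power, is essentially the ``if'' direction of part~3. Part~3 thus shows that LIA characteristic sequences go no further, while part~1 shows that LIA-definability does.

\begin{example}
Let $R=\left[\begin{smallmatrix}1&-2\\2&1\end{smallmatrix}\right]$. The matrix $R\oplus(3)\oplus(2)$ of Example~\ref{ex:intro} satisfies the condition of part~1. The matrices $R^2\oplus(5)$, $R\oplus R$ and $R\oplus2R$ violate (S1), (S2) and (S3), respectively. The companion matrix of $X^3+X-1$ has a non-real leading pair and satisfies the condition of part~1. That of $X^3-X-1$ has an irrational real leading eigenvalue, and satisfies only the conditions of parts 2 and~4.
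\end{example}

The rest of this section proves the ``if'' directions. By Lemma~\ref{lem:int} we may assume that $A$ is a non-singular integer matrix. Let $B=A^p$ be aperiodic. Then $x\in\Ev(G,A)$ iff $A^rx\in\Ev(G,B)$ for all $0\le r<p$. Similarly, a characteristic sequence $(H_k)$ for $(G,B)$ gives one for $(G,A)$, whose term of index $pk+r$ is $H_k(A^rx)$. It therefore suffices to treat $B$. We assume that $A$ is separated and write $\Lambda=\Lambda(A)$.

\subsection{The sign of an affine term}

Let $t(x)=c\cdot x+d$ have integer coefficients. There is a unique, computable closed form
\begin{equation}\label{eq:closed}
 t(B^kx)=\sum_{\mu}\sum_{e} a_{\mu,e}(x)\,k^e\mu^k ,
\end{equation}
where $\mu$ ranges over the eigenvalues of $B$ together with $1$, and $a_{\mu,e}$ is affine with coefficients in $\Q(\mu)$. By uniqueness, $a_{\sigma\mu,e}(x)=\sigma(a_{\mu,e}(x))$ for rational $x$ and every Galois automorphism $\sigma$. Thus conjugate terms vanish together.

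The elements of $\Lambda\cup\{1\}$ have distinct moduli. So the pairs $(\lambda,e)$ with $\lambda\in\Lambda\cup\{1\}$ are totally ordered by comparing $(|\lambda|,e)$ lexicographically. The \textbf{dominant pair} of $t$ at $x\in\Z^n$ is the greatest such pair with $a_{\lambda,e}(x)\ne0$, if there is one.

\begin{lemma}\label{lem:sign}
If $t$ has no dominant pair at $x$, then $t(B^kx)=0$ for all $k$. Otherwise, let $(\lambda,e)$ be the dominant pair and put $a=a_{\lambda,e}(x)$. For all large $k$, the numbers $t(B^kx)$ and $\Re(a\lambda^k)$ are non-zero and have the same sign.
\end{lemma}
\begin{proof}
Every non-zero term of \eqref{eq:closed} has a non-zero conjugate term whose base lies in $\Lambda\cup\{1\}$. This gives the first claim. It also shows that a non-zero term $(\mu,e')$ other than $(\lambda,e)$ and $(\bar\lambda,e)$ has either $|\mu|<|\lambda|$, or $\mu\in\{\lambda,\bar\lambda\}$ and $e'<e$.

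If $\lambda$ is real, it follows that $t(B^kx)\sim ak^e\lambda^k$. If $\lambda$ is not real, then $e=0$ by (S2), and $t(B^kx)=2\Re(a\lambda^k)+O(r^k)$ for some $r<|\lambda|$. Since $\lambda/\bar\lambda$ is not a root of unity, (F1) gives
\[ |2\Re(a\lambda^k)|=|a|\,|\lambda|^k\,\big|(a/\bar a)(\lambda/\bar\lambda)^k+1\big|\ge|a|\,|\lambda|^kk^{-c} \]
for large $k$. This eventually exceeds the error term. \qed
\end{proof}

\subsection{From signs to formulas}

Write $G$ as a Boolean combination of congruences modulo some $N$ and inequalities $t\ge0$ with integer coefficients. The \textbf{type} of $x\in\Z^n$ records
\begin{itemize}
\item the residue of $x$ modulo $N$;
\item for each inequality $t\ge0$, its dominant pair $(\lambda,e)$ at $x$, or that it has none;
\item the sign of $a_{\lambda,e}(x)$ for each of these pairs in which $\lambda$ is real.
\end{itemize}
There are finitely many types. Expanding in a $\Q$-basis of $\Q(\lambda)$ turns $a_{\lambda,e}(x)=0$ into a system of rational linear equations. Hence each type is defined by a computable $\Alg$-linear formula, which is $\Q$-linear if the real elements of $\Lambda$ are integers. The next lemma therefore gives the ``if'' directions of parts 1 and~2.

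\begin{lemma}\label{lem:type}
Whether $x\in\Ev(G,B)$ depends only on the type of $x$, and can be decided from the type.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_s$ be the non-real elements of $\Lambda$, with left eigenvectors $\varphi_j$ over $\Q(\lambda_j)$. As $\lambda_j$ is a simple eigenvalue, the coefficient $a_{\lambda_j,0}$ belonging to a term $t$ equals $\gamma_{t,j}\varphi_j$ for an algebraic constant $\gamma_{t,j}$. Let $\Omega$ be the set of points $u$ of the $s$-dimensional torus such that $\Re(\gamma_{t,j}u_j)\ne0$ whenever $\gamma_{t,j}\ne0$. It is a finite union of products of open arcs with algebraic endpoints.

Given a type $\tau$, a residue $b\in(\Z/N)^n$ and $u\in\Omega$, define a truth value $G[\tau,b,u]$ by evaluating the atoms of $G$ as follows. Congruences are evaluated at $b$. An inequality $t\ge0$ is true if it has no dominant pair. It is evaluated by the recorded sign if its dominant pair is real, and as $\Re(\gamma_{t,j}u_j)>0$ if its dominant pair is $(\lambda_j,0)$. The result is locally constant in $u$.

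Let $x$ have type $\tau$. Define $u^{(k)}$ by $u^{(k)}_j=\lambda_j^k\varphi_j(x)/|\lambda_j^k\varphi_j(x)|$, with $\varphi_j(x)$ replaced by $1$ if it is zero. (In that case $\lambda_j$ occurs in no dominant pair.) No coordinate of $u^{(k)}$ takes the same value twice, so $u^{(k)}\in\Omega$ for large $k$. By Lemma~\ref{lem:sign},
\begin{equation}\label{eq:truth}
 B^kx\in G\iff G[\tau,\ B^kx\bmod N,\ u^{(k)}]\qquad\text{for all large }k.
\end{equation}
The sequence $B^kx\bmod N$ is ultimately periodic, and its set $\mathcal{R}_\tau$ of recurring values is computable from $\tau$. Each $b\in\mathcal{R}_\tau$ occurs along an infinite arithmetic progression. Along that progression $u^{(k)}$ visits every non-empty open subset of $\Omega$ infinitely often, by (S3) and (F2). Therefore
\[ x\in\Ev(G,B)\iff G[\tau,b,u]\text{ holds for all }b\in\mathcal{R}_\tau\text{ and all }u\in\Omega. \]
The right side depends only on $\tau$. It is decided by testing one algebraic point in each component of $\Omega$. \qed
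\end{proof}

If $\Lambda\subseteq\R$, then $s=0$ and $u^{(k)}$ disappears from \eqref{eq:truth}. Compute $k_0$ and $q\geq1$ with $B^{k_0+q}\equiv B^{k_0}\pmod N$. For $k\ge k_0$, the right side of \eqref{eq:truth} depends only on $\tau$ and on $k\bmod q$. Let $H_k$ be the disjunction of the types for which it is true at this residue of $k$. This is a characteristic sequence, which proves the ``if'' directions of parts 3 and~4.

\begin{corollary}\label{cor:term}
Given a separated matrix $A$, a rational vector $b$ and an LIA formula $G$, it is decidable whether {\upshape\textbf{while} $(G(x))$ \textbf{do} $x:=Ax+b$} terminates from every integer state.
\end{corollary}
\begin{proof}
Make the update linear by adding a constant coordinate, and let the guard require it to equal $1$. This adds only the eigenvalue $1$, so the new matrix $A'$ is separated. With $G'$ the new guard, the loop has an infinite run iff the $\Alg$-linear formula for $\Ev(G',A')$ is satisfiable. \qed
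\end{proof}

\section{Guards that have no linear description}\label{sec:nec}

This section proves the ``only if'' directions of Theorem~\ref{thm:main}. By Lemma~\ref{lem:int}, we again take $A$ to be a non-singular integer matrix. We first show that congruences allow a guard to observe only a power of $A$. We then show that, at large scale, an invariant $\R$-linear set cannot depend on the rotating coordinates. Finally, we construct guards whose eventual invariance does depend on them.

\subsection{Passing to a power}

\begin{lemma}[Clock]\label{lem:clock}
Suppose that $A$ has an eigenvalue that is not a root of unity. There is a proper subspace $Y\subset\Q^n$ such that, for every sufficiently large $m$, every $a\in\Z^n\setminus Y$ lies in a coset $C$ of a finite-index subgroup of $\Z^n$ with
\begin{equation}\label{eq:clock}
 \Ev\big((x\notin C)\lor G,\ A\big)\cap C=\Ev(G,A^m)\cap C\qquad\text{for every }G.
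\end{equation}
\end{lemma}
\begin{proof}
Let $\mu$ be such an eigenvalue, and let $\mathcal{O}$ be the ring of integers of $\Q(\mu)$. Put $M=\prod\max(1,|\mu'|)$, the product being over the conjugates $\mu'$ of $\mu$. By (F3), $M>1$. Applying (F1) to the conjugates of modulus $1$ gives $|\mathrm{Norm}(\mu^m-1)|\ge M^mm^{-c}$ for some $c$ and all large $m$. On the other hand, $0<|\mathrm{Norm}(\mu^j-1)|\le2^nM^{m/2}$ for $1\le j\le m/2$. So for large $m$, the number $\mu^m-1$ divides none of these $\mu^j-1$. Hence $\mu$ has order exactly $m$ modulo the ideal $J=(\mu^m-1)\mathcal{O}$.

Let $f$ be a left eigenvector for $\mu$ with coefficients in $\mathcal{O}$, and let $Y=\Q^n\cap\ker f$. For $a\in\Z^n\setminus Y$ put $C=\{x\in\Z^n: f(x)\in f(a)(1+J)\}$. This is a coset of a finite-index subgroup, since $f(a)J$ is a non-zero ideal. For $x\in C$ we have $f(A^kx)\in f(a)(\mu^k+J)$. Thus $A^kx\in C$ iff $m\mid k$, and \eqref{eq:clock} follows. \qed
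\end{proof}

\subsection{Invariant linear sets}

Let $E\subseteq\Z^n$ be defined by an $\R$-linear formula, and let $N$ be any common multiple of its moduli. Let $\Hyp$ be the finite set of hyperplanes $\{v\in\R^n:c\cdot v=0\}$ obtained from its inequalities $c\cdot x+d\ge0$ with $c\ne0$. Call $v\in\R^n$ \textbf{generic} if it lies on none of them. For $b\in(\Z/N)^n$ and generic $v$, let $\varepsilon_b(v)$ be the truth value of the formula when congruences are evaluated at $b$ and each of these inequalities is replaced by $c\cdot v>0$. For any integer vectors $x_j$,
\begin{equation}\label{eq:limit}
 x_j\equiv b\!\!\pmod N\ \text{ and }\ x_j/j\to v\quad\Longrightarrow\quad\big(x_j\in E\iff\varepsilon_b(v)\big)\text{ for large }j.
\end{equation}
Such a sequence exists for every $b$ and $v$.

A hyperplane is a \textbf{wall} of $\varepsilon_b$ if it bisects some open ball so that $\varepsilon_b$ is true almost everywhere on one half and false almost everywhere on the other. Since $\varepsilon_b$ is locally constant at generic points, every wall belongs to $\Hyp$.

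For an aperiodic matrix $B$, let $\Vrot\subseteq\R^n$ be the set of real vectors in the sum of the generalized eigenspaces of its non-real eigenvalues.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $B$ be aperiodic, and suppose that $x\in E\iff Bx\in E$ for all $x\in\Z^n$. If $v,v'$ are generic and $v-v'\in\Vrot$, then $\varepsilon_b(v)=\varepsilon_b(v')$ for every $b$.
\end{lemma}
\begin{proof}
By \eqref{eq:limit}, $\varepsilon_b(y)=\varepsilon_{Bb}(By)$ for almost all $y$. So $B$ maps the walls of $\varepsilon_b$ bijectively onto those of $\varepsilon_{Bb}$. There are $j<k$ with $B^jb=B^kb$ in $(\Z/N)^n$. As $B$ is invertible on $\R^n$, it follows that $B^{k-j}$ permutes the walls of $\varepsilon_b$, and some power $B^q$ fixes each of them. If $\ker\ell$ is a wall, then $\ell\circ B^q=\kappa\ell$ for a real number $\kappa$. By aperiodicity, $B^q-\kappa$ is invertible on $\Vrot$. Therefore $\ell$ vanishes on $\Vrot$.

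Consequently the segment from $v$ to $v'$ meets no wall. Move its endpoints slightly, without changing their truth values, so that it still meets no wall and also avoids the intersection of any two distinct members of $\Hyp$. Then $\varepsilon_b$ cannot change at any crossing, since the hyperplane crossed would be a wall. \qed
\end{proof}

\subsection{Obstructions}

Call $X\subseteq\Z^n$ \textbf{thick} if it is non-empty and, for all $a\in X$ and $N\ge1$, the set $X\cap(a+N\Z^n)$ is not covered by finitely many linear hyperplanes of $\R^n$. The integer points of a non-empty open cone form a thick set, because the cone contains arbitrarily large balls that avoid any given finite set of hyperplanes.

An \textbf{obstruction} for an aperiodic matrix $B$ is a triple $(G,X,U)$ in which
\begin{itemize}
\item $G$ is a Boolean combination of homogeneous rational linear inequalities;
\item $U\subseteq\R^n$ is an open cone disjoint from $\Ev(G,B)$;
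\item $X$ is a thick subset of $\Ev(G,B)\cap(U+\Vrot)$.
\end{itemize}
Guards must have rational coefficients, whereas eigenvectors usually do not. For a \emph{leading} eigenvalue, a rational approximation of an eigenvector stays accurate along the entire orbit.

\begin{lemma}\label{lem:approx}
Let $\lambda$ be a leading eigenvalue of $B$, let $\varphi$ be a left eigenvector for $\lambda$ over $K=\Q(\lambda)$, and let $\delta>0$. There is a linear form $\tilde\varphi$ over $\Q(i)$ such that
\[ |\tilde\varphi(B^kv)-\lambda^k\varphi(v)|\le\delta\,|\lambda|^k\,\|v\|\qquad(v\in\R^n,\ k\ge0). \]
\end{lemma}
\begin{proof}
Both $\Re\varphi$ and $\Im\varphi$ have the form $\sum_\sigma c_\sigma\varphi^\sigma$ with $c_{\bar\sigma}=\overline{c_\sigma}$. The vectors $(\sigma(c))_\sigma$ with $c\in K$ are dense among such coefficient vectors, and they give the rational forms $\Tr(c\varphi)$. So we can choose $\tilde\varphi$ over $\Q(i)$ with $\tilde\varphi-\varphi=\sum_\sigma\eta_\sigma\varphi^\sigma$ and all $|\eta_\sigma|$ as small as we wish. Now use $\varphi^\sigma\circ B^k=\sigma(\lambda)^k\varphi^\sigma$ and $|\sigma(\lambda)|\le|\lambda|$. \qed
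\end{proof}

\begin{lemma}\label{lem:obstr}
Every aperiodic matrix $B$ that is not separated has an obstruction.
\end{lemma}
\begin{proof}
We use the following observation. Let $\varphi_1,\dots,\varphi_s$ be linearly independent generalized left eigenvectors for eigenvalues with positive imaginary part. Then
\begin{equation}\label{eq:onto}
 (\varphi_1,\dots,\varphi_s):\Vrot\to\C^s\text{ is onto.}
\end{equation}
This holds because these forms and their complex conjugates are linearly independent, and all of them vanish on the invariant complement of $\Vrot$.

Put $\Lambda=\Lambda(B)$. An eigenvalue of algebraic multiplicity at least two has either two independent eigenvectors or a Jordan block of size at least two. So the following three cases are exhaustive.

\medskip\noindent\emph{Case 1: (S1) fails.}
Let $\lambda\ne\mu$ in $\Lambda$ have the same modulus $\rho$. Real eigenvalues are positive, so we may assume that $\lambda$ is not real. Take left eigenvectors $\varphi$ and $\psi$ for them, over $\Q(\lambda)$ and $\Q(\mu)$. Choose $v'\in\R^n$ with $\varphi(v')=0$ and $\psi(v')=1$. Adding a real vector from the generalized eigenspaces of $\lambda$ and $\bar\lambda$, we obtain $v\in v'+\Vrot$ with $\varphi(v)=4$ and $\psi(v)=1$.

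Write $|z|_1=|\Re z|+|\Im z|$, so that $|z|\le|z|_1\le\sqrt2|z|$. Apply Lemma~\ref{lem:approx} with $\delta\max(\|v\|,\|v'\|)\le1/10$, and let $G$ be
\[ |\tilde\varphi(x)|_1>|\tilde\psi(x)|_1. \]
Let $D$ be a sufficiently small open ball about $0$. For all $k\ge0$,
\begin{align*}
 |\tilde\varphi(B^ky)|_1&>2\rho^k>|\tilde\psi(B^ky)|_1 &&\text{if }y\in v+D,\\
 |\tilde\varphi(B^ky)|_1&<\tfrac12\rho^k<|\tilde\psi(B^ky)|_1 &&\text{if }y\in v'+D.
\end{align*}
Let $U$ be the set of positive multiples of points of $v'+D$. Let $X$ be the set of integer vectors that are positive multiples of points of $v+D$. Then $(G,X,U)$ is an obstruction.

\medskip\noindent\emph{Case 2: (S3) fails, or some non-real $\lambda\in\Lambda$ has two independent eigenvectors.}
There are non-real $\lambda_1,\dots,\lambda_s\in\Lambda$, linearly independent left eigenvectors $\varphi_j$ for $\lambda_j$ over $\Q(\lambda_j)$, and non-zero integers $e_j$, such that the homomorphism
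\[ \omega(z_1,\dots,z_s)=\prod_j(z_j/|z_j|)^{e_j} \]
satisfies $\omega(\lambda_1,\dots,\lambda_s)=1$. (For a repeated eigenvalue, take $\lambda_1=\lambda_2$ and $(e_1,e_2)=(1,-1)$.)

Partition $\C\setminus\{0\}$ into finitely many sectors, each bounded by rays through Gaussian integers and of angle less than $\pi/(4\sum_j|e_j|)$. Let $S$ be the union of those products of $s$ sectors that meet $\{\Re\omega\ge0\}$. Then $S$ is defined by homogeneous rational linear inequalities, and
\[ \{|\arg\omega|\le\pi/2\}\subseteq S\subseteq\{|\arg\omega|\le3\pi/4\}. \]
Write $\varphi=(\varphi_1,\dots,\varphi_s)$. By \eqref{eq:onto}, there are $v,v'\in\Vrot$ with $|\varphi_j(v)|=|\varphi_j(v')|=1$ for all $j$, $\omega(\varphi(v))=1$ and $\omega(\varphi(v'))=-1$. Apply Lemma~\ref{lem:approx} to each $\varphi_j$, and let $G$ be the formula $\tilde\varphi(x)\in S$. We have
\[ \omega\big(\tilde\varphi(B^ky)\big)=\omega\big(\lambda_1^{-k}\tilde\varphi_1(B^ky),\dots,\lambda_s^{-k}\tilde\varphi_s(B^ky)\big), \]
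and the $j$th argument on the right is within $\delta\|y\|$ of $\varphi_j(y)$ for every $k$. So if $\delta$ and the ball $D$ are small enough, $\tilde\varphi(B^ky)$ lies in $S$ for all $k$ when $y\in v+D$, and for no $k$ when $y\in v'+D$. Define $X$ and $U$ as in Case~1.

\medskip\noindent\emph{Case 3: (S1) holds, and some non-real $\lambda\in\Lambda$ has a Jordan block of size at least two.}
Let $K=\Q(\lambda)$ have degree $d$. There are forms $\varphi_0\ne0$ and $\varphi_1$ over $K$ with
\[ \varphi_0\circ B^k=\lambda^k\varphi_0,\qquad\varphi_1\circ B^k=\lambda^k(\varphi_1+k\varphi_0). \]
Put $\ell_j=\Tr\,\varphi_j$. Let $G$ be $\ell_0(x)\le0\lor\ell_1(x)\ge0$, and let
\begin{align*}
 X&=\{x\in\Z^n:\varphi_1(x)=r\varphi_0(x)\text{ for some }r\in\Q\},\\
 U&=\{v\in\R^n:\varphi_0(v)\ne0,\ \Im(\varphi_1(v)/\varphi_0(v))>24\pi\}.
\end{align*}
By \eqref{eq:onto}, $U+\Vrot=\R^n$. For $x\in X$ we have $\ell_1(B^kx)=(k+r)\,\ell_0(B^kx)$, so $X\subseteq\Ev(G,B)$.

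We next show that $X$ is thick. The $2d$ forms $\varphi_j^\sigma$ are linearly independent over $\C$, so $(\varphi_0,\varphi_1)$ extends to a linear isomorphism $\Q^n\cong K\times K\times\Q^{n-2d}$. In these coordinates, $X$ consists of the points of $\Z^n$ in the image of the polynomial map $g(y,r,z)=(y,ry,z)$. The domain of $g$ is $K\times\Q\times\Q^{n-2d}\cong\Q^{n-d+1}$, and its image spans $\Q^n$. Clearly $0\in X$. Given $a=g(\xi)\in X$ and $N\geq1$, there is $M\ge1$ with $g(\xi+M\Z^{n-d+1})\subseteq a+N\Z^n$. Suppose that this set were covered by the kernels of finitely many non-zero real forms $f_j$. The polynomial $\prod_jf_j\circ g$ would vanish on a translate of a full lattice, hence identically. Some $f_j\circ g$ would then be zero, which is impossible since the image of $g$ spans.

It remains to show that $U$ misses $\Ev(G,B)$. Let $x\in U\cap\Z^n$. Write $\theta=\arg\lambda$, $\alpha=\arg\varphi_0(x)$ and $\beta=\varphi_1(x)/\varphi_0(x)$. By (S1), the conjugates of $\lambda$ other than $\lambda$ and $\bar\lambda$ have smaller modulus. So for some $0<\kappa<1$,
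\begin{align}
 \frac{\ell_0(B^kx)}{2|\lambda^k\varphi_0(x)|}&=\cos(\alpha+k\theta)+O(\kappa^k),\label{eq:l0}\\
 \frac{\ell_1(B^kx)}{2|\lambda^k\varphi_0(x)|}&=(k+\Re\beta)\cos(\alpha+k\theta)-\Im\beta\,\sin(\alpha+k\theta)+O(\kappa^k).\label{eq:l1}
\end{align}
Since $\theta/2\pi$ is irrational, there are reduced fractions $h/q$ with arbitrarily large $q$ and $|\theta/2\pi-h/q|<q^{-2}$. As $k$ runs over $q<k\le2q$, the number $kh/q$ runs over all multiples of $1/q$ modulo $1$, and it differs from $k\theta/2\pi$ by less than $2/q$. Choose $k$ in this range so that $(\pi/2-\alpha)/2\pi-kh/q$ lies in $[3/q,4/q)$ modulo $1$. Then
\[ \alpha+k\theta\equiv\pi/2-\eta\pmod{2\pi}\qquad\text{with}\qquad2\pi/q<\eta<12\pi/q. \]
For large $q$, the right side of \eqref{eq:l0} is $\sin\eta+O(\kappa^q)>0$. The right side of \eqref{eq:l1} is at most $k\eta-\Im\beta+o(1)\le24\pi-\Im\beta+o(1)$, which is negative. Thus $B^kx\notin G$ for infinitely many $k$. \qed
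\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

If all eigenvalues of $A$ are roots of unity, then $\Lambda(A)\subseteq\{1\}$ and all four conditions hold. So assume otherwise. Choose $m$ large enough for Lemma~\ref{lem:clock} and such that $B=A^m$ is aperiodic, and compute $\Lambda(A)$ from this $B$.

\paragraph{Part 2.}
Suppose that $A$ is not separated. By Lemma~\ref{lem:obstr}, $B$ has an obstruction $(G,X,U)$. Since $X$ is thick, it contains a point $a$ outside the subspace $Y$ of Lemma~\ref{lem:clock}. Let $C\ni a$ be the coset given by that lemma, and put
\[ E=\Ev\big((x\notin C)\lor G,\ A\big). \]
The guard is an LIA formula, and $x\in E\iff Bx\in E$ for $x\in\Z^n$. Assume for a contradiction that $E$ is $\R$-linear. Choose the modulus $N$ so that also $C+N\Z^n=C$, and let $b=a\bmod N$.

By thickness there is a generic $x\in X\cap(a+N\Z^n)$. As $G$ is homogeneous, the points $(1+jN)x$ for $j\ge0$ lie in $\Ev(G,B)\cap C$, and hence in $E$. By \eqref{eq:limit}, $\varepsilon_b(x)=\varepsilon_b(Nx)$ is true.

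The affine space $x+\Vrot$ lies in no member of $\Hyp$, and it meets the open set $U$. So there is a generic $v'\in U\cap(x+\Vrot)$. By Lemma~\ref{lem:rigid}, $\varepsilon_b(v')$ is true. Take $x_j\equiv b\pmod N$ with $x_j/j\to v'$. For large $j$ we have $x_j\in E\cap C\cap U$. By \eqref{eq:clock}, $x_j\in\Ev(G,B)\cap U=\emptyset$, a contradiction.

\paragraph{Part 1.}
By part~2 we may assume that $A$ is separated. Suppose that $\lambda\in\Lambda(A)$ is real but not an integer. Being an algebraic integer, it is irrational. Let $\varphi$ be a left eigenvector of $B$ for $\lambda$ over $\Q(\lambda)$, and let $G$ be $\Tr\,\varphi(x)>0$. By (S1) the other conjugates of $\lambda$ have smaller modulus, so an integer vector $x$ with $\varphi(x)\ne0$ lies in $\Ev(G,B)$ iff $\varphi(x)>0$.

Take any coset $C$ from Lemma~\ref{lem:clock} and define $E$ as above. Suppose that $E$ has a $\Q$-linear definition, and choose $N$ and $b$ as above. By \eqref{eq:clock} and \eqref{eq:limit}, $\varepsilon_b(v)$ is equivalent to $\varphi(v)>0$ for almost all $v$. So $\ker\varphi$ is a wall, and therefore a rational hyperplane. But then $\lambda$ has a rational left eigenvector and is rational, a contradiction.

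\paragraph{Parts 3 and 4.}
Suppose that every $G$ has an $\R$-linear characteristic sequence. Then every $\Ev(G,A)$ is $\R$-linear, so $A$ is separated. Assume that $\lambda\in\Lambda(A)$ is not real. Take a left eigenvector $\varphi$ of $B$ for $\lambda$ over $\Q(\lambda)$, and $x\in\Z^n$ with $\varphi(x)\ne0$. By Lemma~\ref{lem:sign} and (F2), $\Tr\,\varphi(B^kx)$ takes both signs infinitely often along every arithmetic progression. So the truth value of $\Tr\,\varphi>0$ along the $A$-orbit of $x$ is not ultimately periodic, a contradiction. Hence $\Lambda(A)\subseteq\R$. If the characteristic sequences are in LIA, part~1 now gives $\Lambda(A)\subseteq\Z$. \qed

\section{Conditional termination of general loops}\label{sec:cta}

We now apply Theorem~\ref{thm:main} to a loop given by an arbitrary LIA transition formula $F(x,x')$. Call an algebraic integer \textbf{axial} if each of its conjugates of maximal modulus has a real power with positive exponent. Examples are the integers and their roots, totally real algebraic integers, and Pisot and Salem numbers. By aperiodicity, $\Lambda(A)\subseteq\R$ holds exactly when every eigenvalue of $A$ that is an algebraic integer is axial. No weaker condition on the \emph{set} of eigenvalues guarantees $\R$-linear formulas, because $A\oplus A$ is separated only if $\Lambda(A)\subseteq\R$.

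\subsubsection{Linear models.}
Let $F$ be satisfiable, and let $\dom(F)$ be the set of states that have a successor. A \textbf{model} of $F$ is a pair $(T,t)$ obtained by homogenizing a deterministic affine abstraction of $F$ in the sense of \cite{ZK}. Thus $T$ is a deterministic linear relation on a rational vector space, and $t$ is an affine map that takes $F$-transitions to $T$-transitions. If $F_1\models F_2$, every model of $F_2$ is a model of $F_1$.

We use the following result \cite[Sect.~3 and Appendix]{ZK}: $F$ has a computable \emph{best} model $(T,t)$, in the sense that for each model $(T',t')$ of $F$ there is a linear map $u$ that takes $T$-transitions to $T'$-transitions and satisfies $u\circ t=t'$.

In any model, the states with an infinite $T$-run form a computable subspace, on which $T$ is a linear map. Within this subspace, let $I$ be the sum of the primary components whose eigenvalues are algebraic integers. Let $P\subseteq I$ be the sum of those whose eigenvalues are axial, and let $\pr:I\to P$ be the projection along the other components. Define
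\begin{align*}
 \Gamma&=\{\pr(t(y)):y\in\dom(F),\ t(y)\in I\},\\
 \NT(F,T,t)&=\{x\in\Z^n:t(x)\in I\text{ and }T^k\pr(t(x))\in\Gamma\text{ for all large }k\}.
\end{align*}
Let $\mpre^+(F)$ be the complement of $\NT(F,T,t)$ for the best model. If $F$ is unsatisfiable, let $\mpre^+(F)$ be \emph{true}.

This construction follows that of the operator $\mpre$ in \cite[Sect.~5]{ZK}. In our notation, $\mpre(F)$ is the complement of $\NT(F,T',t')$, where $(T',t')$ is the best model with rational spectrum. For that model, $I=P$ is the integer-spectrum restriction used there.

\begin{theorem}\label{thm:mp}
For every LIA transition formula $F$, one can compute an $\Alg$-linear formula for $\mpre^+(F)$ and decide its validity. Moreover:
\begin{enumerate}
\item (Soundness.) No infinite $F$-run starts in $\mpre^+(F)$.
\item (Monotonicity.) If $F_1\models F_2$, then $\mpre^+(F_2)\models\mpre^+(F_1)$.
\item (Precision.) $\mpre(F)\models\mpre^+(F)$, and for some $F$ the converse fails.
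\end{enumerate}
\end{theorem}
\begin{proof}
Unsatisfiable formulas are trivial cases, so we ignore them. Extend $\pr$ linearly to the whole space, and scale a basis of $P$ so that $\pr\circ t$ has integer coefficients. In this basis $\Gamma$ is LIA-definable, and the matrix $M$ of $T|_P$ has $\Lambda(M)\subseteq\R$. The set $\NT(F,T,t)$ is given by $t(x)\in I\land\pr(t(x))\in\Ev(\Gamma,M)$. Theorem~\ref{thm:main} supplies an $\Alg$-linear formula for it, and satisfiability of that formula is decidable.

Let $x_0,x_1,\dots$ be an infinite $F$-run. The vectors $T^kt(x_0)=t(x_k)$ have a common denominator, so they lie in $I$ by Lemma~\ref{lem:int}(a). Hence $T^k\pr(t(x_0))=\pr(t(x_k))\in\Gamma$ for all $k$. This proves soundness.

Now let $F_1\models F_2$. Let $(T_1,t_1)$ be the best model of $F_1$, and let $(T_2,t_2)$ be \emph{any} model of $F_2$. There is a linear map $u$ with $u\circ t_1=t_2$ that takes $T_1$-transitions to $T_2$-transitions. It takes infinite runs to infinite runs, and so intertwines the two linear maps. It therefore sends each primary component into the component of the same irreducible polynomial. Thus $u(I_1)\subseteq I_2$, $u\circ\pr_1=\pr_2\circ u$ on $I_1$, and $u(\Gamma_1)\subseteq\Gamma_2$. It follows that
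\[ \NT(F_1,T_1,t_1)\subseteq\NT(F_2,T_2,t_2). \]
Taking $(T_2,t_2)$ to be best gives monotonicity. Taking $F_1=F_2$ and the model used by $\mpre$ gives $\mpre(F)\models\mpre^+(F)$. Example~\ref{ex:plastic} shows that the converse can fail. \qed
\end{proof}

\begin{example}\label{ex:plastic}
Let $F$ be $x\ge1\land x'=y\land y'=z\land z'=x+y$. Its best model is the homogenized update itself. The update has irreducible characteristic polynomial $X^3-X-1$, with a real root $\lambda\approx1.325$ and two non-real roots of modulus less than $1$. In every model with rational spectrum the map $t$ is constant, so $\mpre(F)$ is \emph{false}. On the other hand, all three roots are axial. For $\lambda$, the form $x+\lambda^2y+\lambda z$ is a left eigenvector and $(1,\lambda,\lambda^2)$ is a right eigenvector. The form vanishes at no integer point except the origin. Hence $\mpre^+(F)$ is $x+\lambda^2y+\lambda z\le0$.
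\end{example}

\section{Coverage}\label{sec:density}

We have not implemented these procedures, and we claim no complexity bounds for them. We compare the classes of Theorem~\ref{thm:main} by counting matrices instead. Let $c_n$ be the fraction of the volume of $[-1,1]^{n\times n}$ occupied by matrices whose eigenvalues of maximal modulus are non-real. For $n\ge2$ this set and its complement both have interior points, so $0<c_n<1$.

\begin{proposition}
Fix $n\ge2$, and draw $A$ uniformly from the $n\times n$ integer matrices with entries in $[-h,h]$. As $h\to\infty$, the probabilities of the conditions in parts 1, 2, 3 and 4 of Theorem~\ref{thm:main} tend to $c_n$, $1$, $0$ and $1-c_n$, respectively.
\end{proposition}
\begin{proof}
Splitting fields have degree at most $n!$, so a single exponent $p$ makes $A^p$ aperiodic for all non-singular $A$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A^p$. Let $\Delta(A)$ be the product of $\mu_a\mu_b-\mu_c\mu_d$ over all ordered pairs of distinct multisets $\{a,b\}\ne\{c,d\}$ of indices. By symmetry, $\Delta$ is a polynomial in the entries of $A$. It is non-zero at a diagonal matrix of distinct primes, so $\Delta(A)\ne0$ with probability tending to $1$.

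The characteristic polynomial of the generic matrix is irreducible. By the quantitative form of Hilbert's irreducibility theorem \cite{Cohen}, that of $A$ is irreducible with probability tending to $1$.

When both events occur, the $\mu_j$ are distinct and conjugate, hence irrational. Two of them have the same modulus only if they are complex conjugates. So $\Lambda(A)$ consists of one simple irrational eigenvalue, and $A$ is separated, since (S3) follows from aperiodicity. As the $\mu_j$ are distinct, this eigenvalue is non-real iff the eigenvalues of $A$ of maximal modulus are non-real. That condition defines a semi-algebraic cone of matrices, so its probability tends to $c_n$. \qed
\end{proof}

\section{Related work}

\paragraph{Formulas for eventual invariance.}
The closest work is that of Zhu and Kincaid \cite{ZK}. We take from it the question, the notion of characteristic sequence, the existence of best models, and the design of the operator in Section~\ref{sec:cta}. Their extension to eigenvalues with a rational power draws on \cite{KBCR}. Bozga, Iosif and Kone\v{c}n\'y \cite{BIK} earlier derived Presburger termination conditions for loops whose non-zero eigenvalues are roots of unity. Frohn, Hark and Giesl \cite{FHG} handle arbitrary Boolean guards for a class of polynomial loops that includes the linear loops with real spectrum. Apart from congruences, the real-spectrum case of Section~\ref{sec:suff} is therefore theirs. All of these are sufficient conditions under which signs are ultimately periodic. We know of no earlier converse, nor of an earlier LIA-definability theorem for arbitrary guards in the presence of irrational rotations.

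\paragraph{Termination of linear loops.}
For guards that are conjunctions of inequalities, termination is decidable over the reals \cite{Tiwari}, the rationals \cite{Braverman} and the integers \cite{HOW}, with no condition on the matrix. Dominant-term reasoning goes back to Tiwari, and the use of Galois conjugates at rational points to Braverman. Ouaknine, Sousa Pinto and Worrell \cite{OSW} give a convex semi-algebraic description of the eventually non-terminating integer states for such guards and diagonalizable matrices. The quadratic cone of Example~\ref{ex:intro} is of the kind that appears there. These results rely on convexity of the guard. Corollary~\ref{cor:term} allows disjunctions and congruences, at the price of excluding some matrices. For non-deterministic linear-constraint loops, integer termination has recently been shown undecidable \cite{ZZG}, so an analysis like that of Section~\ref{sec:cta} cannot be complete.

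\paragraph{Signs of recurrences and semilinear invariants.}
Combining Diophantine lower bounds with Kronecker's theorem, as in Lemmas~\ref{lem:sign} and~\ref{lem:type}, is a standard method for a single initial state \cite{OW,AKKOW,KKNOW}. What we add is that, for separated matrices, the outcome depends on the initial state only through finitely many linear tests. The connection between repeated complex roots and Diophantine approximation, used in Case~3 of Lemma~\ref{lem:obstr}, is due to Ouaknine and Worrell \cite{OW}. We avoid the open problems that they identify by only placing $\Ev(G,B)$ between two explicit sets. Lemma~\ref{lem:rigid} is in the spirit of Fijalkow et al.\ \cite{FLOOPW}, who show that real semilinear invariants are trivial in directions of irrational rotation. Presburger invariants of integer systems are studied in \cite{LOPW}.

\appendix
\section{Proof of Lemma~\ref{lem:int}}

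Put $W=V_0\oplus V_1$.

(a) Suppose that $x\notin W$. The minimal polynomial of $x$ under $A$ then has a root $\lambda$ that is not an algebraic integer. The assignment $g(A)x\mapsto g(\lambda)$, for $g\in\Q[X]$, is well defined and extends to a $\Q$-linear map $f:\Q^n\to\Q(\lambda)$. Choose a prime of $\Q(\lambda)$ at which $\lambda$ has negative valuation. This valuation is bounded below on the finitely generated group $f(\Z^n)$. So $f(A^kx)=\lambda^k$ lies in $f(\Z^n)$ for only finitely many $k$.

(b) Let $\pr:W\to V_1$ be the projection along $V_0$. Let $L$ be the smallest $A$-stable subgroup of $V_1$ that contains $\pr(W\cap\Z^n)$. The characteristic polynomial of $A|_{V_1}$ is monic with integer coefficients, so $L$ is a computable lattice of full rank $r$ in $V_1$. Choose an isomorphism $\iota:\Z^r\to L$ and put $A_1=\iota^{-1}A\iota$. This is a non-singular integer matrix.

Let $G\subseteq\Z^n$ be LIA-definable. Then so is $G_1=\{y\in\Z^r:\iota y\in G\}$. By (a), the orbit of an integer vector outside $W$ eventually avoids $G$. For $x\in W\cap\Z^n$ and $k\ge n$ we have $A^kx=\iota A_1^k\iota^{-1}\pr(x)$. Hence replacing each formula $H(y)$ by
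\[ x\in W\ \land\ H(\iota^{-1}\pr(x)) \]
turns a definition of $\Ev(G_1,A_1)$ into one of $\Ev(G,A)$, and a characteristic sequence for $(G_1,A_1)$ into one for $(G,A)$. After clearing denominators in the congruences, the new formulas are $\F$-linear if the old ones are.

Conversely, choose $D\ge1$ with $DL\subseteq\Z^n$. If $G_1\subseteq\Z^r$ is LIA-definable, then so is $G=D\iota(G_1)$. Since $A^k(D\iota y)=D\iota A_1^ky$, replacing each formula $H(x)$ by $H(D\iota y)$ gives the translation in the other direction. \qed

\end{document}
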